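# ON STABLE SINGULARITIES OF MINIMUM POINTS OF CONVEX FUNCTIONALS OF HIGHER ORDER IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the strictly convex functional whose Euler equation is the scalar equation $(-\Delta)^m u+|u|^{p-1}u=h$ with zero Dirichlet data. Let either $p>1$ be arbitrary and $m$ large, or $m\ge3$ be arbitrary and $p$ close to 1. We prove that in all sufficiently high dimensions the minimum point is unbounded for a nonempty open set of smooth functions $h$. For these $h$ the uniform residual of the equivalent monotone Hammerstein equation has a positive infimum.

A minimization problem is well posed in Tikhonov's sense $(^{1})$ when all minimizing sequences converge strongly to a single minimum point. Vainberg $(^{2})$ established this property for certain convex functionals and for the residual $\|u-BF(u)\|$ of a Hammerstein equation with monotone nonlinearity. In his theorems the growth of $F$ is tied to the smoothing power of $B$.

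Without this tie, the convex problem remains well posed in the energy norm, but it is no longer clear that its solution is bounded. One might still expect unbounded solutions to be exceptional, so that the uniform residual could at least be made arbitrarily small. The opposite possibility is the following.

**Definition.** A minimization problem depending on a function $h$ is *stably singular* if its minimum point is unbounded for all $h$ in a uniform neighbourhood of some smooth $h_*$.

We show that this occurs, in high dimensions, for functionals of one real function that have constant coefficients and no constraints.

**1.** Let $D\subset\mathbb R^n$ be a bounded domain with smooth boundary, $n>2m$, $p>1$, and
$$A=(-\Delta)^m,\qquad g(u)=|u|^{p-1}u,\qquad E=H^m_0(D)\cap L^{p+1}(D).$$
For $h\in L^q(D)$, $q>n/2m$, consider the problem of the unconditional minimum of
$$J_h(u)=\int_D\Big(\frac12|\nabla^m u|^2+\frac{|u|^{p+1}}{p+1}-hu\Big),\qquad u\in E .$$
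The minimum point is the unique weak solution in $E$ of $Au+g(u)=h$. We write $\operatorname{Sing}u$ for the set of points of $D$ near which $u$ is not essentially bounded.

**Theorem 1.** *There are numbers $m_0(p)$ and $p_0(m)>1$ with the following property. Suppose that either*

I. *$p>1$ and $m\ge m_0(p)$, or*

II. *$m\ge3$ and $1<p\le p_0(m)$.*

*Then there is $n_0=n_0(m,p)$ such that, for every $n\ge n_0$, every $D$ and every $q>n/2m$, there exist $h_*\in C_c^\infty(D)$ and $\varepsilon_*>0$ for which the following holds. If $\|h-h_*\|_{L^q}<\varepsilon_*$, the minimum point $u$ of $J_h$ is unbounded, and $\operatorname{Sing}u$ has positive $(n-n_0)$-dimensional Hausdorff measure.*

In particular, the problem for $(-\Delta)^mu+u^3=h$ is stably singular when $m$, and then $n$, are large. For the data of Theorem 1, every minimizing sequence converges in $H_0^m$ while its uniform norms tend to infinity.

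Let $B$ be the Green operator of the Dirichlet problem for $A$. It is positive and self-adjoint in $L^2$. By the $W^{2m,q}$ estimates (see $(^{3})$, Chapter 2), it is bounded from $L^q$ into $H_0^m\cap C(\bar D)$.

**Theorem 2.** *Under the hypotheses of Theorem 1, $h_*$ and $\varepsilon_*$ can be chosen so that, for the same $h$,*
$$\|u-B(h-g(u))\|_{L^\infty}\ge\varepsilon_*\qquad\text{for every }u\in L^\infty(D).$$
*Thus the range of the Hammerstein operator $u\mapsto u+Bg(u)$ is not dense in $C(\bar D)$.*

**Theorem 3.** *For every $m\ge3$, every sufficiently large $n$ and every $D$, there is a real-analytic function $G$ with $\inf G''>0$ such that the problem remains stably singular when $|u|^{p+1}/(p+1)$ is replaced by $G(u)$.*

The order $m=3$ in Theorem 1 is the least possible. Interior boundedness for smooth $h$ follows from the maximum principle if $m=1$, and from Tomi's theorem $(^{4})$ if $m=2$. For general $m$, regularity is known up to the Sobolev exponent $(^{5,6})$ and under one-sided growth conditions $(^{7,8})$.

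Individual singular minimum points of convex functionals have long been known. In $(^{9,10})$ the singularity is fixed by a discontinuous coefficient, and $(^{11,12})$ give particular vector-valued minimum points for smooth integrands. Singularities of harmonic maps can be stable $(^{13})$, but there the constraint is nonconvex. Isolated singularities of area-minimizing hypersurfaces can be perturbed away $(^{14})$. For an evolution equation with a defocusing power, stable blow-up is obtained in $(^{15})$. We know of no earlier stable singularity for a strictly convex functional with constant coefficients.

The proof starts from a radial singular solution in a smaller dimension. This solution may have many growing perturbations. The main point is that *all of them grow more slowly than those produced by translations* (Sections 2–4). After multiplication by a new independent variable, such a perturbation decays. Moving the centre along the new variables then cancels whatever growing perturbations the data create (Sections 5–7).

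We borrow three devices: a topological justification of harmonic balance (cf. $(^{16})$), the description of linearized solutions on a cylinder as polynomials along its axis (cf. $(^{17})$), and the use of symmetry parameters in a finite-dimensional topological argument (cf. $(^{18})$).

**2.** Put $a=2m/(p-1)$. For an integer $\nu>2m$ and $x\in\mathbb R^\nu$, put $d=(\nu-2m)/2$ and $t=-\log|x|$. If $Y_\ell$ is a spherical harmonic of degree $\ell$, then
$$A\big(|x|^{-a}F(t)Y_\ell\big)=|x|^{-a-2m}Y_\ell\,\sigma_\ell(a+\partial_t)F,\qquad 
\sigma_\ell(s)=\prod_{j=0}^{m-1}(\ell+2j+s)(\ell+2j+2d-s). \tag{1}$$
We shall use the Hardy–Rellich inequality
$$\int|x|^{-2m}|\varphi|^2\le C\int|\nabla^m\varphi|^2 . \tag{2}$$
It holds for compactly supported $\varphi\in H^m$, also when $\varphi$ depends on further variables. A *root function* of an operator $T$ with eigenvalue $\lambda$ is a complex function annihilated by a power of $T-\lambda$.

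**Proposition 1.** *For suitable $m_0(p)$ and $p_0(m)$, in cases I and II there exist $\nu$ with $d>a+1$, a number $\xi>0$, and a nonzero real solution*
$$U(x)=\mathrm{const}\cdot|x|^{-a}v(\xi t),\qquad v\in C^{2m+1},\quad v(\tau+\pi)=-v(\tau),$$
*of $AU+g(U)=0$ in $\mathbb R^\nu$ with the following property. Put*
$$L=A+g'(U),\qquad \rho=e^{-2\pi/\xi},\qquad T\varphi=\rho^a\varphi(\rho\,\cdot).$$
*If $\varphi\in H^m_{\rm loc}(\mathbb R^\nu)$ satisfies $L\varphi=0$ and is a root function of $T$ with $|\lambda|\ge1/\rho$, then $\varphi=b\cdot\nabla U$ for some $b\in\mathbb C^\nu$.*

It suffices to take any sequence of pairs $(m,p)$, with $p$ fixed and $m\to\infty$ (case I) or with $m\ge3$ fixed and $p\downarrow1$ (case II), and to obtain the conclusion along a subsequence. All limits in Sections 2–4 refer to this sequence. In both cases $a\to\infty$.

For $0<c\le d$, the modulus $|\sigma_\ell(c+i\omega)|$ increases with $\ell$ and with $|\omega|$. An argument of $\sigma_\ell(c+i\omega)$ is
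$$\theta_\ell(c,\omega)=\sum_{j=0}^{m-1}\arctan\frac{2(d-c)\omega}{(\ell+2j+c)(\ell+2j+2d-c)+\omega^2}. \tag{3}$$
We now choose $d\in\frac12\mathbb Z$.

*Case I.* For $\chi\ge0$ write
$$\frac{p+i\chi}{1+i\chi}=r(\chi)e^{-i\alpha(\chi)},\qquad \alpha(\chi)=\int_1^p\frac{\chi\,ds}{s^2+\chi^2}.$$
The function $\alpha$ increases strictly on $[0,\sqrt p\,]$ and has its maximum $\alpha_*<\pi/2$ at $\sqrt p$. Choose $d$ with
$$\pi/\alpha_*+\tfrac14\le d-a\le\pi/\alpha_*+\tfrac34,$$
and pass to a subsequence on which $d-a\to\delta$. Since $a+2m=pa$, Riemann sums in (3) give
$$\theta_0(a,\chi a)\to\Theta(\chi):=\delta\alpha(\chi)$$
locally uniformly. Let $\chi_0\in(0,\sqrt p)$ be the root of $\Theta=\pi$.

Comparison of (3) with the same integral also gives, for large $m$ and all $\ell,\omega$,
$$|\theta_\ell(c,\omega)|\le(d-c)(\alpha_*+1/a)\le\pi-\alpha_*/8\qquad(a+1\le c\le d). \tag{4}$$

*Case II.* If $d/a\to\Lambda>1$, then
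$$\theta_0(a,\chi a)\to\Theta(\chi):=m\arctan\frac{2(\Lambda-1)\chi}{2\Lambda-1+\chi^2}.$$
On $[0,\sqrt{2\Lambda-1}\,]$ this function increases strictly to $m\arcsin(1-1/\Lambda)$. That value equals $\pi$ at $\Lambda_*=1/(1-\sin(\pi/m))$; here we use $m\ge3$. For $\Lambda>\Lambda_*$ let $\chi_0$ be the root of $\Theta=\pi$ in this interval, and put
$$s_0=1+i\chi_0,\qquad s_0'=2\Lambda-s_0,\qquad \zeta=\frac{s_0s_0'}{s_0'-s_0},\qquad \beta=\frac{\Lambda}{\Lambda-s_0}.$$
Then $\operatorname{Re}\beta>0$. As $\Lambda\downarrow\Lambda_*$ we have $\chi_0^2\to2\Lambda_*-1$, so that $\operatorname{Re}\zeta\to0$ and $|\beta|\to1$. We fix $\Lambda>\Lambda_*$ so that
$$0<1-2\operatorname{Re}\zeta<2|\beta|^2, \tag{5}$$
and choose $d$ with $|d-\Lambda a|\le\frac12$.

In either case $d>a+1$ eventually. Fix a compact interval $\mathcal I\subset(0,\infty)$ which contains $\chi_0$ in its interior and on which $\Theta$ is strictly increasing.

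**3.** We construct $U$. For odd $k\ge1$ put
$$\Sigma_k=\sigma_0(a+ik\chi a),\qquad \gamma_k=\max_{\chi\in\mathcal I}|\Sigma_1/\Sigma_k|.$$
For $k\ge3$, formula (1) gives
$$\gamma_k\le\max_{\chi\in\mathcal I}\Big(\frac{p^2+\chi^2}{p^2+k^2\chi^2}\Big)^{m/2}\ \text{ in case I},\qquad \gamma_k\le\min(1-c,\,Ck^{-6})\ \text{ in case II},$$
with constants $c,C>0$. In both cases $(p-1)\sum_{k\ge3}k\gamma_k\to0$.

Write real functions with $v(\tau+\pi)=-v(\tau)$ as $v=\operatorname{Re}\sum v_ke^{ik\tau}$, $k=1,3,\dots$. For a constant $K$ let
$$\mathcal C=\{v:\ v_1=1,\ \ |v_k|\le K(p-1)\gamma_k\ \ (k\ge3)\}.$$
This set is convex and compact in $C^1$. For fixed $K$ it shrinks to $\cos\tau$ in $C^1$.

For $v\in\mathcal C$ put $w=g(v)$. The functions $(g(s)-s)/(p-1)$ are uniformly bounded and equicontinuous on $[-2,2]$; in case II they tend to $s\log|s|$. Hence, eventually,
$$|w_k-v_k|\le C(p-1),\qquad w_1=c_p+o(p-1),$$
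where $C$ does not depend on $K$ and $c_p>0$ is the first coefficient of $g(\cos\tau)$. In case II, $c_p=1+O(p-1)$. The bounds for $\gamma_k$ now give $|w_1\Sigma_k/\Sigma_1-1|\ge c/\gamma_k$ for $k\ge3$, with $c>0$ independent of $K$.

Define $(v,\chi)\mapsto(\tilde v,\tilde\chi)$ as follows. Put $\tilde v_1=1$ and
$$\tilde v_k=\frac{w_k-v_k}{w_1\Sigma_k/\Sigma_1-1}\qquad(k\ge3),$$
and let $\tilde\chi$ be the point of $\mathcal I$ nearest to
$$\chi-\big[\theta_0(a,\chi a)-\pi-\arg w_1\big].$$
If $K$ is fixed large enough, this is eventually a continuous map of $\mathcal C\times\mathcal I$ into itself. By Schauder's theorem it has a fixed point.

The bracket is negative at the left end of $\mathcal I$ and positive at the right end. It therefore vanishes at the fixed point, and $\chi\to\chi_0$. Put $\xi=\chi a$ and $\mu=|\Sigma_1|$. The fixed point equations become
$$\Sigma_kv_k=-\frac{\mu}{|w_1|}\,w_k\quad(k\ge1),\qquad \frac{\Sigma_1}{\mu}=-\frac{w_1}{|w_1|}=-1+o(p-1). \tag{6}$$
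Thus $\sigma_0(a+\xi\partial_\tau)v+(\mu/|w_1|)g(v)=0$, and so $v\in C^{2m+1}$. By (1), the function
$$U=(\mu/|w_1|)^{1/(p-1)}|x|^{-a}v(\xi t)$$
solves $AU+g(U)=0$ for $x\ne0$.

We have $|\nabla^jU|\le C|x|^{-a-j}$ for $j\le2m+1$, and $d>a+1$. Consequently
$$U\in H^{m+1}_{\rm loc}\cap W^{2m+1,1}_{\rm loc}\cap L^{p+1}_{\rm loc},$$
and the equations $AU+g(U)=0$ and $L\nabla U=0$ hold across the origin. Also
$$TU=U,\qquad T\nabla U=\rho^{-1}\nabla U,\qquad 0\le g'(U)\le C|x|^{-2m}.$$

Define a $\pi$-periodic function $Z$ by $g'(v)/|w_1|=1+(p-1)Z$, so that
$$g'(U)=\mu|x|^{-2m}\big(1+(p-1)Z(\xi t)\big).$$
The functions $Z$ are bounded in $L^1(0,2\pi)$. This is clear in case I. In case II it follows from $|Z|\le C(1+|\log|v||)$ and the $C^1$ convergence of $v$ to $\cos\tau$.

From $g'(v)v=pw$, $g'(v)v'=w'$ and (6) we obtain $(Zv)_1\to1$ and $(Zv')_1\to0$. Hence $(Z\cos)_1\to1$ and $(Z\sin)_1\to0$. So the compression of multiplication by $Z$ to the span of $e^{i\tau},e^{-i\tau}$ tends to the matrix
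$$\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix}. \tag{7}$$

**4.** We complete the proof of Proposition 1. Let $\varphi$ be as in its statement, and let $|x|^{-a}F(t)Y_\ell$ be a nonzero term in its expansion in spherical harmonics. Then $F$ solves an ordinary differential equation whose coefficients have period $\pi/\xi$. It is a root function of the shift by $2\pi/\xi$, with eigenvalue $\lambda$.

By (2), $\int_0^\infty e^{-2(d-a)t}|F|^2dt<\infty$, and so $|\lambda|<\rho^{-(d-a)}$. By Floquet's theorem, $F$ is a sum of solutions
$$e^{zt}\sum_jt^jq^{(j)}(\xi t),\qquad q^{(j)}(\tau+\pi)=-q^{(j)}(\tau), \tag{8}$$
where $\operatorname{Re}z\ge1$ and $z$ lies in the rectangle
$$\mathcal R=\{0\le\operatorname{Re}z\le d-a,\ |\operatorname{Im}z|\le\xi\}.$$

A function $e^{zt}q(\xi t)$, with $q=\sum q_ke^{ik\tau}$ summed over all odd integers, is a solution exactly when
$$\Omega_kq_k+(Zq)_k=0,\qquad \Omega_k=\frac{1+\sigma_\ell(a+z+ik\xi)/\mu}{p-1}. \tag{9}$$
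We shall verify three assertions.

(a) $\sum_{|k|\ge3}|\Omega_k|^{-1}\to0$, uniformly in $\ell$ and in $z\in\mathcal R$.

Multiplication by $Z$ is uniformly bounded from summable to bounded coefficient sequences. Given (a), a Neumann series therefore eliminates the $q_k$ with $|k|\ge3$ from (9). By (7), what remains is the system $M_\ell(z)(q_1,q_{-1})^{\mathsf T}=0$, where
$$M_\ell(z)=\begin{pmatrix}\Omega_1+\frac12&\frac12\\[2pt] \frac12&\Omega_{-1}+\frac12\end{pmatrix}+o(1). \tag{10}$$
The matrix is holomorphic inside $\mathcal R$, and the error is uniform in $\ell$ and $z$.

(b) The pairs $(\ell,z)$ with $z\in\mathcal R$, $\operatorname{Re}z\ge1$ and $\det M_\ell(z)=0$ eventually lie in a fixed bounded set.

(c) For fixed $\ell$, $\det M_\ell$ converges uniformly on bounded subsets of $\mathcal R$ to an entire function $Q_\ell$. In the region $1\le\operatorname{Re}z\le\lim(d-a)$, the only zero of any $Q_\ell$ is a simple zero of $Q_1$ at $z=1$.

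These assertions suffice. The derivatives of $U$ give a solution of (9) with $\ell=1$, $z=1$. By (b), (c) and Hurwitz's theorem, this is eventually the only zero of the determinants in $\mathcal R\cap\{\operatorname{Re}z\ge1\}$, and it is simple. In particular, $\ker M_1(1)$ is one-dimensional.

If a positive power of $t$ occurred in (8), there would be a solution $e^t(tq+\tilde q)$ with $q\ne0$. Then $q+(z-1)\tilde q$ would satisfy (9) up to $O((z-1)^2)$, and elimination would give a double zero of $\det M_1$. Hence $\ell=1$, the function $F$ is determined up to a factor, and $\varphi=b\cdot\nabla U$.

*Verification in case I.* Put $r=r(\chi_0)$ and $\alpha=\alpha(\chi_0)=\pi/\delta$. For fixed $\ell$ and bounded $z$, Riemann sums in (1) give
$$\log\frac{\sigma_\ell(a+z+i\xi)}{\sigma_0(a+i\xi)}\to\frac{\ell+z}2\log\frac{p+i\chi_0}{1+i\chi_0}+\frac{\ell-z}2\log\frac{p-i\chi_0}{1-i\chi_0}.$$
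By (6) and conjugation,
$$\sigma_\ell(a+z\pm i\xi)/\mu\to-r^\ell e^{\mp i\alpha z}. \tag{11}$$
In $\mathcal R$ we have $|\operatorname{Im}z+k\xi|\ge(|k|-1)\xi$. Comparing factors in (1), and using (11) with $\ell=0$ and real $z$, we get
$$\frac{|\sigma_\ell(a+z+ik\xi)|}{\mu}\ge\frac12\Big(\frac{(p+1)^2+(|k|-1)^2\chi^2}{(p+1)^2+\chi^2}\Big)^{m/2}\qquad(|k|\ge3).$$
This proves (a).

If $\operatorname{Re}z\ge1$, then by (4) both numbers
$$\Omega_{\pm1}+\frac12=\frac1{p-1}\Big(\frac{p+1}2+\frac{\sigma_\ell(a+z\pm i\xi)}\mu\Big)$$
are bounded away from zero. At a zero of $\det M_\ell$, formula (10) shows that both are also bounded above. But if $\ell\ge N$ or $|\operatorname{Im}z|\ge N$, monotonicity of the modulus and (11) give
$$\max_\pm|\sigma_\ell(a+z\pm i\xi)|/\mu\ge\min(r^N,e^{\alpha N})+o(1).$$
This proves (b).

By (10) and (11),
$$Q_\ell(z)=\frac{(p+1)r^\ell}{(p-1)^2}\,(b_\ell-\cos\alpha z),\qquad b_\ell=\frac{r^\ell+pr^{-\ell}}{p+1}.$$
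The definition of $r$ and $\alpha$ gives $b_1=\cos\alpha$. It also gives $r>\sqrt p$, since $\chi_0<\sqrt p$. Hence $b_\ell>b_1$ for $\ell\ge2$, and also $b_0=1>b_1$. In the strip $\alpha\le\operatorname{Re}(\alpha z)\le\pi$, every real value of $\cos\alpha z$ is at most $\cos\alpha$, with equality only at $z=1$. Since $\sin\alpha\ne0$, (c) follows.

*Verification in case II.* We first show that, for $l\ge0$ and $1\le\operatorname{Re}s\le\Lambda$,
$$\big((l+s)(l+2\Lambda-s)\big)^m=-|s_0s_0'|^m\quad\text{only if}\quad l=0,\ \ s\in\{s_0,\bar s_0\}. \tag{12}$$
Indeed, the equation means that
$$(\Lambda-s)^2=X:=(\Lambda+l)^2-|s_0s_0'|e^{i\gamma}$$
for some $\gamma$ with $\pi/m\le|\gamma|\le\pi$. Then $2(\Lambda-\operatorname{Re}s)^2=|X|+\operatorname{Re}X$. The right side increases strictly with $|\gamma|$, and for $|\gamma|=\pi/m$ it increases strictly with $l$. At $l=0$, $|\gamma|=\pi/m$ it already equals $2(\Lambda-1)^2$. This proves (12).

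The left side of the equation in (12) is the locally uniform limit of $a^{-2m}\sigma_{al}(as)$, and $a^{-2m}\mu\to|s_0s_0'|^m$. Moreover, $|\sigma_\ell(c+i\omega)|\ge(\ell^2+\omega^2)^m$. It follows that $(p-1)|\Omega_k|\ge\mathrm{const}\cdot k^2$ for $|k|\ge3$, with a positive constant. This proves (a).

The same facts show that $|\Omega_{\pm1}|\to\infty$ if $(\ell+|z|)/a$ stays away from zero. If instead $\ell+|z|=o(a)$, we expand (1) and use (6) and $p-1=2m/a$. This gives
$$\Omega_1=-\frac{z+\beta\ell}{2\zeta}+o(1+\ell+|z|),\qquad 
\Omega_{-1}=-\frac{z+\bar\beta\ell}{2\bar\zeta}+o(1+\ell+|z|).$$
Since $\operatorname{Re}z\ge0$ and $\operatorname{Re}\beta>0$, both tend to infinity whenever $\ell+|z|\to\infty$. With (10), this proves (b).

The same expansion gives
$$4|\zeta|^2Q_\ell(z)=(z+\beta\ell-\zeta)(z+\bar\beta\ell-\bar\zeta)-|\zeta|^2.$$
Here $1+\beta-\zeta=\zeta\bar s_0/s_0$, so $Q_1(1)=0$. Consequently
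$$4|\zeta|^2Q_\ell(z)=(z-1)^2+2\operatorname{Re}(1+\beta\ell-\zeta)\,(z-1)+|\beta|^2(\ell-1)(\ell-\ell_1),$$
where $\ell_1=(1-2\operatorname{Re}\zeta)/|\beta|^2$. By (5), $0<\ell_1<2$. So the coefficient of $z-1$ is positive, and the last term is positive for all integers $\ell\ne1$. This proves (c), and with it Proposition 1. ∎

**5.** From now on $m$, $p$, $\nu$ and $U$ are fixed. Let $n\ge\nu$, and regard $U$ as a function of $(x,y)\in\mathbb R^\nu\times\mathbb R^{n-\nu}$ that does not depend on $y$. The operators $A$, $L$, $T$ now act in all variables. Let $D_R$ be the ball of radius $R$ about the origin, and let $\|\cdot\|$ be the norm of $L^2(D_1)$.

For a cutoff function $0\le\eta\le1$ we have the standard inequality
$$\int\nabla^mw\cdot\nabla^m(\eta^{2m}w)\ge\frac12\int\eta^{2m}|\nabla^mw|^2-C_\eta\int_{\operatorname{supp}\eta}w^2. \tag{13}$$
To see it, let $I_j$ be the $L^2$ norm of $\eta^j\nabla^jw$ on $\operatorname{supp}\eta$. The Leibniz rule produces error terms $CI_mI_j$ with $j<m$. Integration by parts gives $I_j^2\le CI_{j-1}(I_j+I_{j+1})$, and hence $I_j\le\epsilon I_m+C_\epsilon I_0$ for every $\epsilon>0$.

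Let $\mathcal H$ be the space of $\psi\in L^2(D_1)\cap H^m_{\rm loc}(D_1)$ with $L\psi=0$. By (2), (13) and $g'(U)\ge0$, the interior $H^m$ norms of $\psi$ are bounded by $C\|\psi\|$. Therefore $\mathcal H$ is closed in $L^2(D_1)$, and $T$ is a compact operator on $\mathcal H$.

Let $\Pi$ be the orthogonal projection onto $\mathcal H$, and put $S=T\Pi$. This operator is compact on $L^2(D_1)$. Let $P$ be its Riesz projection for the eigenvalues with $|\lambda|\ge1$. The real range $\mathcal E$ of $P$ is a finite-dimensional subspace of $\mathcal H$.

**Lemma 1.** *There are real solutions $\varphi_1,\dots,\varphi_k\in H^m_{\rm loc}(\mathbb R^\nu)$ of $L\varphi=0$, independent of $n$, such that $\rho^jT^j\varphi_i\to0$ in $L^2_{\rm loc}$ as $j\to\infty$, and every $\psi\in\mathcal E$ has the form*
$$\psi=\sum_{i=1}^kc_i\varphi_i(x)+(b+b'y)\cdot\nabla_xU(x) \tag{14}$$
*with real vectors $c$, $b$ and a real matrix $b'$.*

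*Proof.* The operator $T$ is invertible on $\mathcal E$. Hence the identities $\psi=T^j(T^{-j}\psi)$ extend each $\psi\in\mathcal E$ to a solution on $\mathbb R^n$, and the extension commutes with $T$. Conversely, a root function of $T$ on $\mathbb R^n$ with $\lambda\ne0$ is determined by its restriction to $D_1$.

Taking $n=\nu$, we see that the solutions in $H^m_{\rm loc}(\mathbb R^\nu)$ which are root functions with $1\le|\lambda|<1/\rho$ span a finite-dimensional space. Let $\varphi_1,\dots,\varphi_k$ be a real basis of it. The stated decay is then clear.

Now let $n$ be arbitrary, and let $\psi\ne0$ be a solution on $\mathbb R^n$ which is a root function with $|\lambda|\ge1$. Difference quotients and the interior estimate show that $\partial_{y_i}\psi$ is again a solution in $H^m_{\rm loc}$. It is a root function with eigenvalue $\lambda/\rho$. The spectrum of $S$ is bounded, so $\psi$ is a polynomial in $y$, say of degree $N$.

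Suppose $N\ge1$. The $y$-derivatives of order $N$ do not depend on $y$ and have eigenvalue $\lambda\rho^{-N}$. By Proposition 1 they are of the form $b\cdot\nabla_xU$, whose eigenvalue is $1/\rho$. This forces $N=1$ and $\lambda=1$. The functions $(b'y)\cdot\nabla_xU$ are solutions fixed by $T$, so subtracting one of them reduces us to $N=0$.

For $N=0$, either $|\lambda|<1/\rho$ or Proposition 1 applies. Taking real parts gives (14). ∎

We put $n_0=\nu+k$.

**6.** Consider solutions $u\in H^m(D_1)\cap L^{p+1}(D_1)$ of
$$Au+g(u+f)=0\quad\text{in }D_1,\qquad f\in L^\infty . \tag{15}$$
If $(u,f)$ satisfies (15), so does $(Tu,Tf)$, and $\|Tf\|_\infty\le\rho^a\|f\|_\infty$.

**Lemma 2.** *For every $\gamma>0$ there is $\varepsilon_0>0$ with the following property. If $(u,f)$ satisfies (15), $\|u-U\|\le\varepsilon\le\varepsilon_0$ and $\|f\|_\infty\le\varepsilon_0\varepsilon$, then*
$$\|(T-S)(u-U)\|\le\gamma\varepsilon .$$

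*Proof.* Take a sequence with $\varepsilon\to0$, $\|u-U\|\le\varepsilon$ and $\|f\|_\infty=o(\varepsilon)$. Put
$$w=u-U,\qquad W=\int_0^1g'\big(U+s(w+f)\big)\,ds .$$
Then $Aw+W(w+f)=0$, and
$$c|w+f|^{p-1}\le W\le C(|U|+|w+f|)^{p-1}.$$
Test the equation with $\eta^{2m}w$. We use (13) and the two inequalities
$$(w+f)w\ge\tfrac12(w+f)^2-\tfrac12f^2,\qquad W\le C(|U|+1)^{p-1}+W(w+f)^2.$$
For $\|f\|_\infty\le\frac12$ they give
$$\int\eta^{2m}\big(|\nabla^mw|^2+W(w+f)^2\big)\le C_\eta\varepsilon^2. \tag{16}$$

Along a subsequence, $w/\varepsilon$ therefore converges to some $\psi\in H^m_{\rm loc}$, weakly in $L^2(D_1)$, strongly in $L^2_{\rm loc}$ and almost everywhere. By (16), $w+f$ is bounded in $L^{p+1}_{\rm loc}$, so $W^{1/2}$ is bounded in $L^{2(p+1)/(p-1)}_{\rm loc}$. By (16) and Hölder's inequality, $W(w+f)/\varepsilon$ is bounded in $L^{(p+1)/p}_{\rm loc}$. It converges to $g'(U)\psi$ almost everywhere, and hence weakly. Thus $\psi\in\mathcal H$.

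Local convergence gives $Tw/\varepsilon\to T\psi$ in $L^2(D_1)$. Compactness of $S$ gives $Sw/\varepsilon\to S\psi=T\psi$. The lemma follows by contradiction. ∎

**Lemma 3.** *Let $K>0$, and let $\varepsilon>0$ be sufficiently small, depending on $K$. Suppose that for each $\psi\in\mathcal E$ with $\|\psi\|\le1$ we are given a pair $(u_\psi,f_\psi)$ satisfying (15), that $\psi\mapsto u_\psi$ is continuous in $L^2(D_1)$, and that*
$$\|f_\psi\|_\infty\le\varepsilon^2,\qquad \|u_\psi-U\|\le K\varepsilon,\qquad \|P(u_\psi-U)-\varepsilon\psi\|\le\varepsilon/2 .$$
*Then $0\in\operatorname{Sing}u_\psi$ for some $\psi$.*

*Proof.* Choose $\kappa<1$ greater than both $\rho^a$ and the spectral radius of $S(I-P)$. With negative powers of $S$ taken on $\mathcal E$, the number
$$C_0=\sum_{j\ge0}\Big(\kappa^{-j-1}\|S^j(I-P)\|+\kappa^j\|S^{-j-1}P\|\Big)$$
is finite. Put $K_1=C_0K+1$ and
$$w_j=T^ju_\psi-U,\qquad e_j=(T-S)w_j,$$
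so that $w_{j+1}=Sw_j+e_j$. Let $\tilde e_j$ be the radial retraction of $e_j$ onto the ball of radius $\varepsilon\kappa^j/(2C_0)$.

The map
$$\Phi(\psi)=\varepsilon^{-1}\Big(Pw_0+\sum_{j\ge0}S^{-j-1}P\tilde e_j\Big)$$
is continuous, and $\|\psi-\Phi(\psi)\|\le1$. By Brouwer's theorem there is $\psi$ with $\Phi(\psi)=0$. Fix it, and define $\tilde w_0=w_0$ and $\tilde w_{j+1}=S\tilde w_j+\tilde e_j$. Then
$$\tilde w_j=S^j(I-P)w_0+\sum_{i<j}S^{j-i-1}(I-P)\tilde e_i-\sum_{i\ge j}S^{j-i-1}P\tilde e_i,$$
and hence $\|\tilde w_j\|\le K_1\varepsilon\kappa^j$.

Suppose that $w_j=\tilde w_j$. Since $\|T^jf_\psi\|_\infty\le\varepsilon^2\kappa^j$, Lemma 2 applies to $T^ju_\psi$, with $\gamma=1/(2C_0K_1)$ and with $K_1\varepsilon\kappa^j$ in place of $\varepsilon$. It gives $e_j=\tilde e_j$, and so $w_{j+1}=\tilde w_{j+1}$.

By induction, $T^ju_\psi\to U\ne0$ in $L^2(D_1)$. If $u_\psi$ were bounded near the origin, $T^ju_\psi$ would tend to zero. ∎

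**7.** All three theorems follow from the next statement.

**Proposition 2.** *In cases I and II, for $n\ge n_0$, there are $h_*\in C_c^\infty(D)$ and $\varepsilon_1>0$ with the following property. If $u\in E$ is a weak solution of*
$$Au+g(u+f)=h_*,\qquad \|f\|_\infty\le\varepsilon_1,$$
*then $\operatorname{Sing}u$ has positive $(n-n_0)$-dimensional Hausdorff measure.*

*Proof.* Put
$$\Psi(x,y)=\sum_{i=1}^ky_i\varphi_i(x).$$
Then $L\Psi=0$. By Lemma 1, $S^j\Psi=T^j\Psi\to0$. All eigenvalues of $S$ on $\mathcal E$ have modulus at least 1, so $P\Psi=0$.

Choose $c$, $b$, $b'$ in (14) to depend linearly on $\psi$, and let $\mathsf N$ be the skew-symmetric map $(x,y)\mapsto(b'y,-b'^{\mathsf T}x)$. For $\|\psi\|\le1$, $0<\varepsilon\le1$ and $y'\in\mathbb R^{n-n_0}$ with $|y'|\le1$, define the Euclidean motion
$$\Gamma_\psi(x,y)=e^{\varepsilon\mathsf N}(x,y)+(\varepsilon b,\ c,\ y').$$
All these motions map $D_1$ into one ball $D_R$. The assertion is invariant under translations and under the scaling $u\mapsto s^au(s\,\cdot)$, so we may assume $D_{R+3}\subset D$.

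Take a cutoff $\eta\in C_c^\infty(D_{R+2})$ equal to 1 on $D_{R+1}$, and put
$$U_0=\eta U,\qquad \Psi_0=\eta\Psi,\qquad h_0=AU_0+g(U_0),\qquad h_1=A\Psi_0+g'(U_0)\Psi_0 .$$
By (2), $h_0$ and $h_1$ belong to $H^{-m}$. They have compact support in $D$ and vanish on $D_{R+1}$. Mollification gives functions $h_\varepsilon\in C_c^\infty(D)$, vanishing on $D_R$, with
$$\|h_\varepsilon-h_0-\varepsilon h_1\|_{H^{-m}}\le\varepsilon^2 .$$

Let $u\in E$ solve $Au+g(u+f)=h_\varepsilon$, where $\|f\|_\infty\le\varepsilon^2$. We claim that, uniformly in $f$,
$$u=U_0+\varepsilon\Psi_0+o(\varepsilon)\quad\text{in }L^2(D). \tag{17}$$
Put $w=u-U_0$, and define $W$ as in Lemma 2 with $U_0$ in place of $U$. Then $Aw+W(w+f)=h_\varepsilon-h_0$, and the right side is $O(\varepsilon)$ in $H^{-m}$. Testing with $w$ gives (16) on the whole of $D$, with no cutoff.

As in Lemma 2, every weak limit $\varphi\in H_0^m(D)$ of $w/\varepsilon$ solves $A\varphi+g'(U_0)\varphi=h_1$. By (2) and $g'\ge0$, this problem has only one solution, namely $\Psi_0$. Rellich's theorem now gives (17).

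Fix $y'$, and put $u_\psi=u\circ\Gamma_\psi$ and $f_\psi=f\circ\Gamma_\psi$. These pairs satisfy (15), and $u_\psi$ depends continuously on $\psi$. Since $U\in H^1_{\rm loc}$ does not depend on $y$, we have in $L^2(D_1)$
$$U\circ\Gamma_\psi=U+\varepsilon(b+b'y)\cdot\nabla_xU+o(\varepsilon),\qquad 
\Psi\circ\Gamma_\psi=\Psi+\sum c_i\varphi_i+o(1).$$
Together with (14) and (17), this gives
$$u_\psi=U+\varepsilon(\psi+\Psi)+o(\varepsilon),$$
uniformly in $\psi$, $y'$ and $f$.

Since $P(\psi+\Psi)=\psi$, the hypotheses of Lemma 3 hold with $K=\|\Psi\|+2$ for one small $\varepsilon$ that does not depend on $y'$ or $f$. Thus for every $|y'|\le1$ some point $(\varepsilon b,c,y')$ belongs to $\operatorname{Sing}u$. The orthogonal projection of $\operatorname{Sing}u$ therefore contains the unit ball of $\mathbb R^{n-n_0}$. It remains to take $h_*=h_\varepsilon$ and $\varepsilon_1=\varepsilon^2$. ∎

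*Proof of Theorem 1.* Choose $\varepsilon_*\le\varepsilon_1/2$ so that $\|h-h_*\|_{L^q}<\varepsilon_*$ implies $\|B(h-h_*)\|_\infty\le\varepsilon_1/2$. Let $u$ minimize $J_h$, and put $f=B(h-h_*)$. Then $u-f\in E$ satisfies the equation of Proposition 2, and it has the same singular set as $u$. ∎

*Proof of Theorem 2.* Suppose that $u\in L^\infty$ has residual less than $\varepsilon_*$. Put $w=B(h_*-g(u))$ and $f=u-w$. Then $w\in E$ is bounded, $\|f\|_\infty\le\varepsilon_1$, and $Aw+g(w+f)=h_*$. This contradicts Proposition 2. ∎

*Proof of Theorem 3.* Fix $1<p\le\min(2,p_0(m))$ and $n\ge n_0(m,p)$. For $\epsilon>0$ put
$$G(s)=\frac{(\epsilon^2+s^2)^{(p+1)/2}}{p+1}.$$
This function is real-analytic, $G''\ge\epsilon^{p-1}$, and $|G'-g|\le C\epsilon^p$ on $\mathbb R$. The minimum point of the new functional satisfies
$$Au+g(u)=h+g(u)-G'(u).$$
If $\epsilon$ and $\|h-h_*\|_\infty$ are small, the right side lies in the neighbourhood given by Theorem 1. Hence $u$ is unbounded. ∎

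**8.** The last argument applies to every sufficiently small bounded perturbation of the nonlinearity. The perturbation may depend on the point of $D$ and on further unknowns, and it need not have a potential.

Finally, we record the limits of the result. The proof gives no explicit values of $m_0$, $p_0$ or $n_0$. It does not decide an individual pair such as $m=3$, $p=3$. For any given pair, Sections 5–7 reduce the conclusion of Theorem 1 to finding one solution $U$ with the properties stated in Proposition 1.

## REFERENCES

1. A. N. Tikhonov, DAN, **162**, No. 4, 763 (1965).
2. M. M. Vainberg, *On the unconditional extremum of functionals and on the convergence of minimizing sequences*, DAN (1968).
3. F. Gazzola, H.-Ch. Grunau, G. Sweers, *Polyharmonic Boundary Value Problems*, Springer, 2010.
4. F. Tomi, Nachr. Akad. Wiss. Göttingen, Math.-Phys. Kl. II, 33 (1976).
5. W. von Wahl, Proc. Roy. Soc. Edinburgh A, **78**, 193 (1978).
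6. S. Luckhaus, J. Reine Angew. Math., **306**, 192 (1979).
7. H.-Ch. Grunau, G. Sweers, Nonlinear Anal., **28**, 799 (1997).
8. I. Schnieders, G. Sweers, *Classical solutions up to the boundary to some higher order semilinear Dirichlet problems*, Nonlinear Anal., **207** (2021).
9. E. De Giorgi, Boll. Un. Mat. Ital. (4), **1**, 135 (1968).
10. V. G. Maz'ya, Funct. Anal. Appl., **2**, 230 (1968).
11. J. Nečas, in *Theory of Nonlinear Operators*, Akademie-Verlag, Berlin, 1977, p. 197.
12. V. Šverák, X. Yan, Proc. Nat. Acad. Sci. U.S.A., **99**, 15269 (2002).
13. R. Hardt, F.-H. Lin, J. Differential Geom., **29**, 113 (1989).
14. R. Hardt, L. Simon, J. Reine Angew. Math., **362**, 102 (1985).
15. OpenAI, *Stable self-similar blowup for a supercritical defocusing Schrödinger equation on the torus*, preprint, github.com/openai/math (2026).
16. A. R. Bergen, R. L. Franks, SIAM J. Control, **9**, 568 (1971).
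17. L. Simon, J. Differential Geom., **38**, 585 (1993).
18. F. Merle, H. Zaag, Duke Math. J., **86**, 143 (1997).
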